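# Sharp Limits on Measurement Delay Errors in Output Feedback for Nonlinear Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic stabilized globally Lipschitz strict-feedback systems by sampled output feedback under an arbitrarily long total delay $D$, and observed that small errors in the measurement delay are harmless. We determine, up to constant factors, how large errors that vary from sample to sample can be before no controller achieves exponential input-to-state stability with linear gains. Let the plant have order at least two and be differentiable at the origin and at infinity, with at least one of the two linearizations exponentially unstable. For every sampling period $T_1$ below a bound independent of $D$, the largest tolerable error $\Delta$ satisfies $\Delta(\Delta+T_1)\asymp1/\Gamma(D)$, where $\Gamma(D)$ is the larger of the norms of the two linearized transition matrices over time $D$. The behavior of the plant at intermediate amplitudes affects only the constants. The impossibility result covers all causal controllers, and the matching design uses a zero-order hold with a sufficiently short period. The design of Karafyllis and Krstic is limited to $\Delta=O(1/\Gamma(D))$ however fast the sampling is, and so is every linear controller for a linear plant. We also find the worst-case order over all plants with a given dimension and Lipschitz constant.

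## 1. Introduction

<u>Summary of Results.</u> Theorem 3.2 of [1] shows that delays of any length do not prevent exponential input-to-state stabilization of a globally Lipschitz strict-feedback system from samples of its first state. Remark 3.7(a) of [1] adds that the measurement delay need not be known exactly. The argument there treats the mismatch as a measurement error and makes no use of its being constant. It does not tell how large a mismatch a better controller could accept.

We answer this question for errors that vary from sample to sample. Suppose that the plant has order at least two and has linearizations $A_0$ at the origin and $A_\infty$ at infinity, at least one of them exponentially unstable. Let $D$ be the sum of the input and measurement delays, and set

$$\Gamma(D):=\max\left(1,|e^{A_0D}|,|e^{A_\infty D}|\right).\tag{1.1}$$

For all sufficiently short sampling periods $T_1$, the largest error that any controller tolerates is

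$$\Delta^*\asymp\min\left(\frac1{\sqrt{\Gamma(D)}},\ \frac1{T_1\Gamma(D)}\right),\tag{1.2}$$

with constants independent of $D$ and $T_1$. The controller of [1] tolerates at most a constant multiple of $1/\Gamma(D)$. With fast sampling this order can therefore be improved to its square root, and no further. Trajectories of intermediate amplitude may separate much faster than those of either linearization, but their rate of separation does not enter (1.2).

<u>Problem Statement and Literature.</u> For $n\ge2$ we study the system

$$\begin{aligned}\dot x_i(t)&=f_i(x_1(t),\dots,x_i(t))+x_{i+1}(t)+d_i(t),\quad i=1,\dots,n-1,\\ \dot x_n(t)&=f_n(x(t))+v(t)+d_n(t),\qquad v(t):=u(t-\tau),\end{aligned}\tag{1.3}$$

with initial history $x_0\in C^0([-1,0];\Re^n)$ and a measurable, locally bounded disturbance $d$. The bounded disturbance coefficients of [1], and any input initially stored in the delay line, can be absorbed in $d$. Given a partition $\{t_i\}$ of $\Re_+$, the controller receives at time $t_i+r$ the number

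$$y_i=x_1(t_i-\varepsilon_i)+\xi_i,\qquad0\le\varepsilon_i\le\Delta\le1.\tag{1.4}$$

The constants $r,\tau\ge0$ and $\Delta$ are known, and $D:=r+\tau>0$. The delay errors $\varepsilon_i$ and the measurement errors $\xi_i$ are unknown.

A *controller* is any rule that produces a measurable, locally bounded $v$ whose restriction to $[0,t]$ depends only on the pairs $(t_i,y_i)$ with $t_i\le t-D$. No continuity, time invariance or bound on memory is required. The controller has *holding period* $T_2$ if $v$ is constant on each interval $[jT_2,(j+1)T_2)$. It *tolerates* $(\Delta,T_1)$ if there are $\Theta,\sigma>0$ such that

$$|x(t)|+|v(t)|\le\Theta\Big(e^{-\sigma t}\|x_0\|+\sup_{0\le s\le t}e^{-\sigma(t-s)}|d(s)|+\sup_{t_i\le t}e^{-\sigma(t-t_i)}|\xi_i|\Big)\tag{1.5}$$

for all $t\ge0$, all $x_0,d,\xi$, all $\varepsilon_i\in[0,\Delta]$ and all partitions with $t_{i+1}-t_i\le T_1$. This is the counterpart of inequality (3.20) of [1]. The *margin* $\Delta^*(D,T_1)$ is the supremum of those $\Delta\in[0,1]$ for which $(\Delta,T_1)$ is tolerated by a controller with some positive holding period.

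Sufficient conditions for a given feedback loop to withstand time-varying delay perturbations are available in [3,4,5]; see [2] for a later version of the design in [1]. Limits for linear time-invariant controllers under a constant unknown delay or clock offset are obtained in [6,7]. Limits of that kind need not apply to other controllers, since periodic feedback can stabilize a linear plant over any prescribed range of constant delays [8].

The closest work is that of Okano, Wakaiki, Yang and Hespanha [9], on linear plants whose full state is sampled with a time-varying clock offset. They find a tight bound for scalar plants, valid for all causal controllers, and they show that the limitation disappears when the plant has two distinct poles. With a scalar output, we find that a limitation is present in every dimension. To our knowledge its order, in terms of the delay and the sampling period, has not been published even for linear plants of order two or more.

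<u>Two Constructions Provided in the Paper.</u>

*1st Construction (Section 2): a controller.* A timing error changes a sample very little near an extremum of the signal. The controller exploits this familiar fact by creating extrema of the output. While the resulting samples are in transit, it applies an input under which its estimation error grows no faster than in the two linearizations. The design borrows the act-and-wait pattern of [10], the zooming of quantized control [11,12], and the use of dither to average out a nonlinearity [13].

*2nd Construction (Section 3): destabilizing delay errors.* We expand a random initial state in independent digits and choose the delay errors so that few digits are disclosed. Progressive disclosure of the initial state is also used in the impossibility proof of [14] for multiplicative observation noise. Here it is combined with a fractional moment estimate, which limits how often a controller can place an extremum near a sampling time.

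*Notation.* We write $|\cdot|$ for the Euclidean and induced norms, $\|x_0\|$ for the supremum norm, and $x'$ for the transpose. A partition is an increasing sequence with $t_0=0$ and $t_i\to\infty$. The integer part of $t$ is $[t]$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants independent of $D$ and $T_1$. A matrix is *exponentially unstable* if it has an eigenvalue with positive real part. We abbreviate (1.3) as $\dot x=F(x)+bv+d$. For $d=0$, its solution from the state $x$ is $\phi(t,x;v)$, with first component $\phi_1$.

## 2. Delay Errors That Can Be Tolerated

The first hypothesis is that of [1]. The second is used only where stated.

**Hypothesis (H1):** *There is $L>0$ such that each $f_i:\Re^i\to\Re$ is globally Lipschitz with constant $L$ and satisfies $f_i(0)=0$.*

**Hypothesis (H2):** *There are matrices $A_0,A_\infty$ such that $F(x)=A_0x+o(|x|)$ as $x\to0$ and $F(x)=A_\infty x+o(|x|)$ as $|x|\to\infty$.*

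The condition at infinity holds for every bounded perturbation of a linear plant. It does not require the Jacobian to converge.

Under (H1), $F$ is Lipschitz with constant $\ell:=1+L\sqrt n$. Let $\Lambda=\Lambda(n,L)\ge L$ be the largest real part of an eigenvalue among the linear plants that satisfy (H1). In this section, $C$ denotes constants that depend only on $n$ and $L$. Constants denoted by $\bar C$ may also depend on $F$, $D$ and $T_2$.

The following three lemmas supply the inputs that the controller uses. They are proved in the Appendix.

**Lemma 2.1 (Steering, Probing and Interpolation):** *Assume (H1). There is $h_0=h_0(n,L)\in(0,1]$ such that the following hold for $h\in[h_0/2,h_0]$ and $H:=4nh$.*

*(i) For every $x$ there is an input $\kappa(x)$ with holding period $h$ such that $\phi(nh,x;\kappa(x))=0$ and $\sup|\kappa(x)|\le C|x|$.*

*(ii) There is an input $\pi$ on $[0,H)$, with holding period $h$ and $\sup|\pi|\le C$, such that for $|z|\le\rho$ the function $\phi_1(\cdot,z;\rho\pi)$ has a critical point in each interval $[(4j-3)h,(4j-1)h]$, $j=1,\dots,n$.*

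*(iii) If $s_1,\dots,s_n\in[0,H]$ are at least $h$ apart, then $|x-z|\le C\max_j|\phi_1(s_j,x;v)-\phi_1(s_j,z;v)|$ for all $x,z,v$.*

**Lemma 2.2 (Dither Imposes the Linearization at Infinity):** *Assume (H1), (H2), and let $\bar S,\bar R,\delta>0$. For every sufficiently small $h>0$ there is a bounded input $v$ with holding period $h$ such that*

$$|\phi(t,x;v)-\phi(t,0;v)-e^{A_\infty t}x|\le\delta\qquad\text{for }0\le t\le\bar S,\ |x|\le\bar R.\tag{2.1}$$

**Lemma 2.3 (Inputs for the Waiting Period):** *Assume (H1) and let $\eta,D>0$. For $T_2\in(0,1]$, let $S$ be the least multiple of $T_2$ with $S\ge D$. There are inputs $v^R$, $R\ge0$, with holding period $T_2$ and $\sup|v^R|\le\bar CR$, such that*

$$|\phi(S,x;v^R)-\phi(S,z;v^R)|\le C\gamma|x-z|+\eta R\qquad\text{for }|x|,|z|\le R,\tag{2.2}$$

*in each of the following cases:*

*(a) $\gamma=e^{\Lambda D}$;*

*(b) $\gamma=\Gamma(D)$, (H2) holds and $T_2$ is sufficiently small.*

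*Here $\bar C$ may depend on $\eta$, but $C$ does not.*

Set $T^*:=h_0/4$. Let $T_2\le T^*$, and take for $h$ a multiple of $T_2$ in $[h_0/2,h_0]$. Fix $C_0=C_0(n,L)$ such that $|\phi(H,x;\rho\pi)|\le C_0\rho$ whenever $|x|\le2\rho$. Apply Lemma 2.3 with $\eta:=(32C_0e^{\ell n})^{-1}$.

The controller works in rounds of length $P:=H+S+nh$. Round $k$ starts at time $kP$ with a number $\rho_k\ge0$, which is a tentative bound on $|x(kP)|$. Initially $\rho_0=0$. We measure time from the start of the round and denote the input of the round by $v_k$. There are four components.

**1st Component (Probe):** Apply $\rho_k\pi$ for $H$ time units. Then apply $v^R$, with $R=C_0\rho_k$, for $S$ time units.

**2nd Component (Observer):** Let $z_k$ be a minimizer of

$$J(z):=\max_{i:\ \Delta\le t_i\le H}\ \min_{0\le\varepsilon\le\Delta}\left|y_i-\phi_1(t_i-\varepsilon,z;\rho_k\pi)\right|.\tag{2.3}$$

Since $S\ge D$, the input may depend on $z_k$ from time $H+S$ on.

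**3rd Component (Predictor Feedback):** During the last $nh$ time units, apply $\kappa(\phi(H+S,z_k;v_k))$. Consequently,

$$\phi(P,z_k;v_k)=0.\tag{2.4}$$

**4th Component (Update of the Bound):** Set

$$\rho_{k+1}:=\begin{cases}\rho_k/2&\text{if }|z_k|\le\rho_k,\\4e^{\ell P}|z_k|&\text{if }|z_k|>\rho_k.\end{cases}\tag{2.5}$$

**Theorem 2.4:** *There is $K_1>0$, depending only on $n$ and $L$, such that the following hold for every plant satisfying (H1), every $D>0$ and every $T_1\in(0,T^*]$.*

*(a) If $\Delta(\Delta+T_1)e^{\Lambda D}\le K_1$, then the controller built from Lemma 2.3(a) tolerates $(\Delta,T_1)$ for every $T_2\in(0,T^*]$.*

*(b) If (H2) holds and $\Delta(\Delta+T_1)\Gamma(D)\le K_1$, then the controller built from Lemma 2.3(b) tolerates $(\Delta,T_1)$ for every sufficiently small $T_2$. The bound on $T_2$ may depend on $F$ and $D$.*

The proof uses one more lemma, also proved in the Appendix.

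**Lemma 2.5 (Second-Order Accuracy of the Observer):** *There is $C_1=C_1(n,L)$ with the following property. Let $\Delta,T_1\le T^*$ and $4C_1\Delta\le1$. Put $X_k:=x(kP)$, and let $w$ bound $|d|$ and $|\xi_i|$ during the first $H$ time units of round $k$. Then $J$ has a minimizer, and every minimizer satisfies*

$$|z_k-X_k|\le C_1w+C_1\Delta(|z_k|+\rho_k).\tag{2.6}$$

*If $|z_k|\le\rho_k$, then moreover*

$$|z_k-X_k|\le C_1w+C_1\Delta(\Delta+T_1)\rho_k.\tag{2.7}$$

**Proof of Theorem 2.4:** In both cases $\gamma\ge1$ and $\Delta(\Delta+T_1)\gamma\le K_1$. Thus $\Delta\le\sqrt{K_1}$, and Lemma 2.5 applies if $K_1$ is small. Let $w_k$ be the supremum of $|d|$ and $|\xi_i|$ over round $k$. We first show that

$$|X_{k+1}|\le\rho_{k+1}/8+\bar Cw_k.\tag{2.8}$$

Suppose that $|z_k|\le\rho_k$. By (2.7), there is a point $\tilde X$ with

$$|X_k-\tilde X|\le C_1w_k,\qquad|\tilde X-z_k|\le C_1\Delta(\Delta+T_1)\rho_k\le\rho_k.$$

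The probing input carries both $\tilde X$ and $z_k$ into the ball of radius $C_0\rho_k$. Hence (2.2), (2.4) and Gronwall's inequality give

$$|\phi(P,\tilde X;v_k)|\le e^{\ell nh}\left(C\gamma e^{\ell H}C_1\Delta(\Delta+T_1)+\eta C_0\right)\rho_k\le\rho_k/16,$$

provided that $K_1$ is small in terms of $n$ and $L$. Since $|X_{k+1}-\phi(P,\tilde X;v_k)|\le\bar Cw_k$, inequality (2.8) follows.

Suppose now that $|z_k|>\rho_k$. Then (2.6) gives

$$|z_k-X_k|\le C_1w_k+|z_k|/2.\tag{2.9}$$

By (2.4), $|X_{k+1}|\le e^{\ell P}|z_k|/2+\bar Cw_k$, which is again (2.8).

In this second case, (2.9) also yields $|z_k|\le2|X_k|+2C_1w_k$. If $k\ge1$, we insert (2.8) for the preceding round and use $\rho_k<|z_k|$. This gives $|z_k|\le\bar C(w_{k-1}+w_k)$. Whichever case occurs, we therefore have

$$\rho_1\le\bar C(|X_0|+w_0),\qquad\rho_{k+1}\le\rho_k/2+\bar C(w_{k-1}+w_k)\quad(k\ge1).$$

Together with (2.8), this implies

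$$\rho_k+|X_k|\le\bar C\Big(2^{-k}|X_0|+\sum_{j<k}2^{j-k}w_j\Big).$$

Within round $k$, inequality (2.6) and the bounds on $\pi$, $v^R$ and $\kappa$ show that $|x(t)|+|v(t)|\le\bar C(\rho_k+|X_k|+w_k(t))$. Here $w_k(t)$ is the supremum defining $w_k$, taken only up to time $t$. Estimate (1.5) follows with $\sigma=(\ln2)/(2P)$. ◁

## 3. Delay Errors That No Controller Can Tolerate

**Hypothesis (H3):** *At least one of the matrices $A_0$, $A_\infty$ is exponentially unstable.*

**Theorem 3.1:** *Assume (H1)–(H3). There is $K_2$, depending only on $A_0$ and $A_\infty$, with the following property. Let $\Delta,T_1\in(0,1]$ satisfy*

$$\Delta(\Delta+T_1)\Gamma(D)\ge K_2,\tag{3.1}$$

*and let $t_i=iT_1$, $d=0$, $\xi=0$. Then there is no controller for which an estimate*

$$|x(t)|\le\Theta\|x_0\|,\qquad t\ge0,\tag{3.2}$$

*holds with one constant $\Theta$ for all initial histories and all $\varepsilon_i\in[0,\Delta]$. This remains true if the actual sampling instants $t_i-\varepsilon_i$ are required to be non-decreasing.*

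The main step is a statement about the linear system

$$\dot x=Ax+Bv,\qquad y_i=c'x(t_i-\varepsilon_i).\tag{3.3}$$

Its constants do not depend on the controller, which allows us to transfer it to nonlinear plants. The proof is in the Appendix.

**Lemma 3.2 (Destabilizing Measurements):** *Let $A$ be exponentially unstable and $(A,c)$ detectable. There is $K=K(A,c)$ with the following property. Let $\Delta\in(0,1]$, $T\in[0,1]$ and $\Delta(\Delta+T)|e^{AD}|\ge K$, and fix a partition with $t_{i+1}-t_i\ge T$. Then there are intervals $I_i\subseteq[t_i-\Delta,t_i]$, each equal to or lying to the right of its predecessor, such that:*

*(i) Every controller for (3.3) has a closed-loop solution with $\limsup_{t\to\infty}2^{-t/D}|x(t)|>0$.*

*(ii) For every $M>0$ there are $t^*,\beta^*>0$, independent of the controller, such that every controller has a closed-loop solution with $|x(t^*)|\ge M$ and with the following property. For $t_i\le t^*$, the values of $c'x$ at the two ends of $I_i$ lie on opposite sides of $y_i$, at distance at least $\beta^*$ from it.*

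*In both cases the initial history is $e^{At}\theta$ with $|\theta|\le1$, sample $i$ is taken in $I_i$, and $y_i=y_j$ whenever $I_i=I_j$.*

**Proof of Theorem 3.1:** Among the exponentially unstable members of $\{A_0,A_\infty\}$, let $A$ be one that maximizes $|e^{AD}|$. The exponential of a matrix that is not exponentially unstable grows at most polynomially. Hence $\Gamma(D)$ is bounded by a constant multiple of $|e^{AD}|$.

Put $F^s(x):=F(sx)/s$. Then $F^s(x)\to Ax$ uniformly on bounded sets, either as $s\to0$ or as $s\to\infty$. In particular $A$ has ones on its superdiagonal and zeros above it, so $(A,c)$ is observable for $c=(1,0,\dots,0)'$. Lemma 3.2 therefore applies with $B=b$ and $T=T_1$, if $K_2$ is large.

Suppose that a controller $y\mapsto\mathcal K(y)$ guarantees (3.2). Then $\mathcal K^s(y):=\mathcal K(sy)/s$ guarantees (3.2), with the same $\Theta$, for the plant with vector field $F^s$. Set

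$$M:=2+\Theta\max_{-1\le t\le0}|e^{At}|,$$

and take $t^*,\beta^*$ from Lemma 3.2(ii). Choose $s$ so that

$$t^*e^{|A|t^*}\sup_{|x|\le M}|F^s(x)-Ax|<\min(1,\beta^*).\tag{3.4}$$

Apply the lemma to $\mathcal K^s$, obtaining $x$, $y$ and $v=\mathcal K^s(y)$. Let $\tilde x$ solve $\dot{\tilde x}=F^s(\tilde x)+bv$ with the same initial history as $x$.

Let $\bar t$ be the first time in $[0,t^*]$ at which $|\tilde x|\ge M-1$, or $\bar t=t^*$ if there is no such time. By (3.4) and variation of constants, $|\tilde x-x|<\min(1,\beta^*)$ on $[-1,\bar t]$. Since $|x(t^*)|\ge M$, we have $|\tilde x(\bar t)|\ge M-1$ in either case.

For $t_i\le\bar t$, the values of $\tilde x_1$ at the ends of $I_i$ still lie on opposite sides of $y_i$. Thus $y_i$ is the value of $\tilde x_1$ at a point of $I_i$. Using the same point for equal intervals makes these instants non-decreasing. It follows that, up to time $\bar t$, $\tilde x$ is a closed-loop solution for $F^s$ and $\mathcal K^s$. It violates (3.2) at $\bar t$, a contradiction. ◁

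The two theorems determine the margin. For $\gamma\ge1$, write

$$\mu(\gamma,T_1):=\min\left(\gamma^{-1/2},(T_1\gamma)^{-1}\right).$$

**Corollary 3.3:** *The following hold uniformly in $D>0$ and $T_1\in(0,T^*]$.*

*(a) Every plant satisfying (H1)–(H3) has $\Delta^*(D,T_1)\asymp\mu(\Gamma(D),T_1)$. The constants depend only on $n,L,A_0,A_\infty$.*

*(b) The infimum of $\Delta^*(D,T_1)$ over all plants satisfying (H1) is $\asymp\mu(e^{\Lambda D},T_1)$. The constants depend only on $n,L$.*

**Proof:** If $\Delta=a\mu(\gamma,T_1)$, then $\Delta(\Delta+T_1)\gamma$ is at most $2a$ for $a\le1$ and at least $a$ for $a\ge1$. Since (1.5) implies (3.2), part (a) follows from Theorems 2.4(b) and 3.1. For part (b), use Theorem 2.4(a), and apply Theorem 3.1 to a linear plant that attains $\Lambda$. ◁

## 4. Specialization to Linear Plants and Linear Controllers

For linear plants, the strict-feedback form can be relaxed. We add $d$ and $\xi_i$ to (3.3) and define the margin as before.

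**Corollary 4.1:** *Let $(A,B)$ be controllable, $(A,c)$ observable, $c'B=0$, and $A$ exponentially unstable. Then $\Delta^*(D,T_1)\asymp\mu(|e^{AD}|,T_1)$ for all $D>0$ and all $T_1$ below a bound independent of $D$.*

**Proof:** The upper bound is Lemma 3.2(i). For the lower bound, we check Lemma 2.1 with $c'\phi$ in place of $\phi_1$.

For small $h$ the sampled pair is controllable, which gives (i). The step response is non-zero at all small $h>0$. Successive input values can therefore give the output arbitrarily large values of alternating sign at $h,2h,\dots,4nh$, which gives (ii). By observability and Rolle's theorem, $c'e^{At}x$ with $x\ne0$ has at most $n-1$ zeros on a sufficiently short interval, which gives (iii). The constants are uniform in $h\in[h_0/2,h_0]$ and in the points $s_j$ by compactness.

Inequality (2.2) holds with $v^R=0$ and $\gamma=|e^{AD}|$. Since $c'B=0$, the derivative of the disturbance-free output is $c'Ax$, which is Lipschitz in time. The proofs of Lemma 2.5 and Theorem 2.4 now apply, with constants depending on $A,B,c$. ◁

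We next show that the nonlinearity of the controller is essential. For a fixed partition, call a controller *linear* if

$$v(t)=\sum_{t_i\le t-D}k_i(t)y_i,$$

where the $k_i$ are arbitrary measurable, locally bounded functions. The following theorem is proved in the Appendix.

**Theorem 4.2:** *Let $A$ be exponentially unstable and $(A,c)$ detectable. There is $K_3=K_3(A,c)$ such that, if $\Delta\in(0,1]$ and $\Delta|e^{AD}|\ge K_3$, then no linear controller guarantees (3.2) for (3.3), for any partition with $t_{i+1}-t_i\le1$.*

This order is attained under the assumptions of Corollary 4.1. Keep $\rho_k=0$, take $\kappa$ linear, and compute $z_k$ by interpolating $n$ samples that are at least $h$ apart at their nominal times. Then $|X_{k+1}|\le C\Delta|e^{AD}||X_k|+\bar Cw_k$, which gives (1.5) when $\Delta|e^{AD}|$ is small.

**Corollary 4.3:** *Assume (H1)–(H3). There is $K_4=K_4(A_0,A_\infty)$ such that, if $\Delta\in(0,1]$ and $\Delta\Gamma(D)\ge K_4$, then the controller given by equations (3.5) and (3.16) of [1], started at time $r$ with zero data, does not guarantee (3.2). This holds for all gains, predictor orders and holding periods, and for all partitions with $t_{i+1}-t_i\le1$.*

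**Proof:** Choose $A$ as in the proof of Theorem 3.1. Dividing all signals by $s$ replaces $F$ by $F^s$ in the plant, the observer and the predictor, and it preserves (3.2). The fields $F^s$ have a common Lipschitz constant and converge to $x\mapsto Ax$ uniformly on bounded sets. The predictor consists of finitely many Picard iterations, and a bounded interval contains finitely many sampling and holding instants.

Hence, for a fixed history and fixed $\varepsilon_i$, the closed-loop solutions converge on bounded intervals to the solution obtained with $F(x)=Ax$. For this field the controller is linear. It would inherit (3.2), contrary to Theorem 4.2. ◁

## 5. Illustrative Examples

The example in Section 5 of [1] is

$$\dot x_1=f(x_1)+x_2,\qquad\dot x_2=u(t-\tau),\qquad f(x)=\frac{x|x|}{\sqrt{1+x^2}}.\tag{5.1}$$

Here

$$A_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad A_\infty=\begin{bmatrix}1&1\\0&0\end{bmatrix},$$

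so $\Gamma(D)\asymp e^D$. Corollary 3.3 gives

$$\Delta^*(D,T_1)\asymp\min\left(e^{-D/2},\ e^{-D}/T_1\right).\tag{5.2}$$

The controller of [1] tolerates at most $O(e^{-D})$. By contrast, the optimal margin grows in proportion to the sampling rate until $T_1$ is of order $e^{-D/2}$. Faster sampling does not change its order.

The exponent in (5.2) is not that of the unforced flow. The point $(\sqrt2,-f(\sqrt2))$ is an equilibrium for $u=0$, with eigenvalue $4\sqrt2/(3\sqrt3)>1.088$. The Lipschitz constant of $\phi(D,\cdot\,;0)$ therefore exceeds $e^{1.088D}$. The dither of Lemma 2.2 removes the excess.

The difference can be much larger. Take $f(x)=\alpha\sin^2x$ in (5.1), with $\alpha>0$. The unforced plant has equilibria with eigenvalue $\alpha$, so prediction can amplify errors by $e^{\alpha D}$. However, both linearizations are double integrators. Theorem 2.4(b) shows that, for $T_1\le T^*$, the margin is at least a constant multiple of $\mu(1+D,T_1)$. Thus it decays at most polynomially in the delay.

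## 6. Concluding Remarks

For the plants of [1] that have order at least two and satisfy (H2), (H3), the order of the best tolerance to varying measurement delay errors is determined by the sampling period and two matrix exponentials. For general plants of the class, we have determined the worst-case order.

The impossibility results use errors that change between samples, and they say nothing about a constant unknown error. For nonlinear plants they exclude linear overshoot bounds, as provided by [1], and not every weaker form of stability. Our controller uses the exact solution map and a finite-dimensional minimization. We have not optimized its gains or its computational cost. The exact constants remain open, as does the margin of an individual plant for which (H2) or (H3) fails.

## Appendix

**Proof of Lemma 2.1:** For $h\in(0,1]$ we use the standard high-gain scaling

$$X(s):=\mathrm{diag}(1,h,\dots,h^{n-1})\,x(hs),\qquad V(s):=h^nv(hs).$$

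It transforms the disturbance-free plant into $\dot X=NX+bV+f^h(X)$. Here $N$ is the matrix of the integrator chain, $f^h(0)=0$, and $f^h$ is Lipschitz with constant $hL\sqrt n$. Let $Y$ be the difference of two solutions and $W$ the difference of their inputs. Gronwall's inequality gives, for $0\le s\le4n$,

$$\Big|Y(s)-e^{Ns}Y(0)-\int_0^se^{N(s-q)}bW(q)\,dq\Big|\le Ch\left(|Y(0)|+\sup|W|\right).\tag{A.1}$$

(i) Let $G$ be the matrix that maps $n$ input values, each held for one time unit, to the state of the integrator chain at time $n$, starting from zero. It is invertible because the sampled chain is controllable. For $V\in\Re^n$, (A.1) gives

$$X(n)=e^{Nn}X(0)+GV+g(X(0),V),$$

where $g(0,0)=0$ and $g$ is Lipschitz with constant $Ch$. For small $h$, the contraction principle yields $V$ with $X(n)=0$ and $|V|\le C|X(0)|$.

(ii) Choose an input $V^*$, constant on unit intervals, for which the output of the chain started at zero equals $(-1)^j$ at $j=1,\dots,4n$. Its values can be found successively, since the $j$th value enters the output at time $j$ with coefficient $1/n!$. Let $M:=2+\max_{j\le4n}|e^{Nj}|$, and let $\pi$ be the unscaled input corresponding to $MV^*$.

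Let $|z|\le\rho$ and $\rho>0$. Comparing with the zero solution in (A.1), we obtain $(-1)^j\phi_1(jh,z;\rho\pi)\ge(2-Ch)\rho>0$ for small $h$. The continuously differentiable function $\phi_1$ therefore has an interior maximum in each of the stated intervals. For $\rho=0$ it vanishes identically.

(iii) The output $(e^{Ns}Y(0))_1$ is a polynomial of degree less than $n$, whose derivatives at zero are the entries of $Y(0)$. Lagrange interpolation and (A.1) with $W=0$ give

$$|Y(0)|\le C\max_j|Y_1(s_j/h)|+Ch|Y(0)|.$$

For small $h$ the last term is absorbed on the left.

Finally, since $h\ge h_0/2$, undoing the scaling changes the constants by factors that depend only on $n$ and $L$. ◁

**Proof of Lemma 2.2:** Put

$$p(x):=F(x)-A_\infty x,\qquad q_e(x):=p(x+e)-p(x),\qquad R_1:=e^{\ell\bar S}\bar R.$$

The map $p$ is Lipschitz with constant $2\ell$, so $|q_e|\le2\ell R_1$ for $|e|\le R_1$. Let the values of $v$ on the holding intervals be independent and uniformly distributed on $[-K,K]$, and let $\bar x(t):=\phi(t,0;v)$. In this proof $C$ may depend on $\bar S$ and $\bar R$, but not on $h$ or $K$. In particular, $|\bar x|\le CK$ on $[0,\bar S]$.

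*Step 1: conditional means.* Let $t\in[jh,(j+1)h)$ with $j\ge n$ and $t\le\bar S$. Fix all input values except the $n$ values on $[(j-n)h,jh)$, which form a vector $W$. By (A.1),

$$\bar x(t)=x^0+Q(W+g(W)),\qquad Q:=h^n\,\mathrm{diag}(1,h,\dots,h^{n-1})^{-1}e^{N(t/h-j)}G.$$

Here $|x^0|\le CK$, $g(0)=0$, and $g$ is Lipschitz on $\Re^n$ in the maximum norm, with constant $\vartheta\le Ch$.

For $\vartheta<1$, the map $W\mapsto W+g(W)$ is a bijection of $\Re^n$. It increases volumes by at most the factor $(1+\vartheta)^n$, and its image of $[-K,K]^n$ contains $(1-\vartheta)[-K,K]^n$. The laws of $W$ and $W+g(W)$ therefore have common mass at least $((1-\vartheta)/(1+\vartheta))^n\ge1-Ch$. Averaging over $W$, we obtain

$$|\mathbb E\,q_e(\bar x(t))|\le Ch+|\mathbb E\,q_e(x^0+QW)|.\tag{A.2}$$

The last expectation is the difference of the averages of $p(x^0+Q\,\cdot)$ over the cube $[-K,K]^n$ and over its translate by $Q^{-1}e$. For fixed $h$, these cubes differ in a fraction $O(1/K)$ of their volume. By (H2), the integrand is $o(K)$ on both. The difference thus tends to zero as $K\to\infty$, uniformly in $t$, in $|e|\le R_1$ and in the fixed input values. Choose $K=K(h)$ so that the right side of (A.2) is at most $Ch$.

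*Step 2: choice of a realization.* If $s\le t-(n+1)h$, then $\bar x(s)$ does not depend on $W$. Step 1 then gives $|\mathbb E[q_e(\bar x(s))'q_e(\bar x(t))]|\le Ch$. The pairs $(s,t)$ with $|t-s|<(n+1)h$ occupy an area of at most $Ch$. Hence

$$\mathbb E\Big|\int_0^tq_e(\bar x(s))\,ds\Big|^2\le Ch.$$

The integral is Lipschitz in $(t,e)$, with a constant independent of $h$, $K$ and the realization. Given $\beta>0$, apply Chebyshev's inequality on a sufficiently fine finite net of $[0,\bar S]\times\{|e|\le R_1\}$. For every sufficiently small $h$, this yields a realization of $v$ with

$$\Big|\int_0^tq_e(\bar x(s))\,ds\Big|\le\beta\qquad\text{for all }t\le\bar S,\ |e|\le R_1.\tag{A.3}$$

*Step 3: averaging.* For $|x|\le\bar R$, the difference $e(t):=\phi(t,x;v)-\bar x(t)$ satisfies $|e|\le R_1$, $|\dot e|\le\ell R_1$ and $\dot e=A_\infty e+q_{e(t)}(\bar x(t))$. Divide $[0,t]$ into $m$ equal parts and freeze $e$ on each part. By (A.3),

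$$\Big|\int_0^tq_{e(s)}(\bar x(s))\,ds\Big|\le2m\beta+C/m.$$

By Gronwall's inequality, the left side of (2.1) is at most $C(m\beta+1/m)$. Choose first $m$ large and then $\beta$ small. ◁

**Proof of Lemma 2.3:** (a) On the unit simplex define $\Psi_i(\chi):=\chi_{i+1}+L|(\chi_1,\dots,\chi_i)|$, with $\chi_{n+1}:=0$. Brouwer's theorem, applied to $\Psi/\sum_i\Psi_i$, gives $\chi$ and $\lambda>0$ with $\Psi(\chi)=\lambda\chi$. If $\chi_1$ were zero, all entries would vanish successively. Hence $\chi_1>0$, and $\lambda\chi_i\ge L\chi_1>0$ for every $i$.

The linear plant with

$$f_i(x)=L\,\frac{\chi_1x_1+\dots+\chi_ix_i}{|(\chi_1,\dots,\chi_i)|}$$

satisfies (H1) and has eigenvalue $\lambda$. Thus $\lambda\le\Lambda$. On the other hand, $\Psi(\chi)=\lambda\chi$ shows that every $F$ satisfying (H1) is Lipschitz with constant $\lambda$ in the norm $\max_i|x_i|/\chi_i$. Since $S\le D+1$, Gronwall's inequality gives (2.2) with $v^R=0$.

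(b) The fields $F(Rx)/R$ converge uniformly on bounded sets to $A_0x$ as $R\to0$, and to $A_\infty x$ as $R\to\infty$. Hence there are $0<R_-<R_+$ such that

$$|\phi(t,x;0)-e^{At}x|\le\eta R/2\qquad\text{for }|x|\le R,\ 0\le t\le D+1,$$

with $A=A_0$ if $R\le R_-$ and $A=A_\infty$ if $R\ge R_+$. For these $R$ take $v^R=0$.

For $R_-<R<R_+$, take the input of Lemma 2.2 with $h=T_2$, $\bar S=D+1$, $\bar R=R_+$ and $\delta=\eta R_-/2$. It is bounded by $\bar CR$, because $R>R_-$. In all cases (2.2) follows from $|e^{A_0S}|,|e^{A_\infty S}|\le e^\ell\Gamma(D)$. ◁

**Proof of Lemma 2.5:** Put $\psi_z:=\phi_1(\cdot,z;\rho_k\pi)$. On $[0,H]$, the corresponding state and its derivative are bounded by $C(|z|+\rho_k)$. Since $n\ge2$, we have $\dot\psi_z=f_1(\phi_1)+\phi_2$. Thus both $|\dot\psi_z|$ and the Lipschitz constant of $\dot\psi_z$ are at most $C(|z|+\rho_k)$.

Fix $z$. For $j=1,\dots,n$, choose $\theta_j\in[(4j-3)h,(4j-1)h]$, taking a critical point of $\psi_z$ if $|z|\le\rho_k$. For each $j$ choose a sample with $t_i\in[\theta_j,\theta_j+T_1]$. Since $\Delta,T_1\le h/2$, the $n$ windows $[t_i-\Delta,t_i]$ lie in $[0,H]$ and are at least $h$ apart. The largest oscillation $\Omega(z)$ of $\psi_z$ on one of them satisfies

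$$\Omega(z)\le C\Delta(|z|+\rho_k),\qquad\text{and}\qquad\Omega(z)\le C\Delta(\Delta+T_1)\rho_k\ \text{ if }|z|\le\rho_k.\tag{A.4}$$

For every sample in (2.3), the actual instant $s_i=t_i-\varepsilon_i$ satisfies $|y_i-\psi_{X_k}(s_i)|\le Cw$. In particular $J(X_k)\le Cw$. For the $n$ chosen samples we also have $|y_i-\psi_z(s_i)|\le J(z)+\Omega(z)$. Lemma 2.1(iii) yields

$$|z-X_k|\le C\left(w+J(z)+\Omega(z)\right).\tag{A.5}$$

If $C_1$ is large enough and $4C_1\Delta\le1$, then (A.4) and (A.5) show that $J(z)\to\infty$ as $|z|\to\infty$. The continuous function $J$ thus has a minimizer, and $J(z_k)\le Cw$. Inserting this and (A.4) in (A.5) proves (2.6) and (2.7). ◁

**Preliminaries for Lemma 3.2 and Theorem 4.2:** From now on, $C$ depends only on $A$ and $c$. Let $U$ be the spectral subspace of $A$ for the eigenvalues with positive real part, and let $A_u$ be the restriction of $A$ to $U$. Then $|e^{AD}|\le C|e^{A_uD}|$. Fix $T_b\ge1$ with $|e^{-A_uT_b}|\le1/8$, and put

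$$m:=[D/T_b],\qquad a:=2^{1/m}.$$

If $K$ and $K_3$ are large, the hypotheses of both statements force $m\ge1$.

The output is observable on $U$. If an operator $Q$ on $U$ commutes with $A_u$, then $c'A_u^jQ=c'QA_u^j$ for all $j$, and hence $|Q|\le C|c'Q|$. Since $A_u$ is invertible, there is also $\delta_0\in(0,1]$ such that $|(I-e^{-A_u\delta})^{-1}|\le C/\delta$ for $0<\delta\le\delta_0$. Taking $Q=e^{A_ut}(I-e^{-A_u\delta})$, we obtain

$$\left|c'(e^{A_ut}-e^{A_u(t-\delta)})\right|\ge\delta\,|e^{A_ut}|/C,\qquad t\in\Re,\ 0<\delta\le\delta_0.\tag{A.6}$$

After enlarging $C$, the right side may be replaced by $\delta|e^{AD}|/C$ when $|t-D|\le2T_b$, and by $\delta/C$ when $t\ge-T_b$.

**Proof of Lemma 3.2:** *Step 1: intervals and digits.* Set

$$\delta:=\delta_0\Delta/2,\qquad q_i:=(\Delta/2)[2t_i/\Delta],\qquad I_i:=[q_i-\delta,q_i].$$

These intervals have the stated inclusion and ordering properties. Sample $i$ and its interval belong to *block* $k$ if $q_i\in[kT_b,(k+1)T_b)$. A block contains at most $C/(\Delta+T)$ distinct intervals. The input on $[0,(k+1)T_b)$ depends only on the samples in blocks $0,\dots,k-m$.

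Let the *digits* $\omega_{j,l}$, for $j\ge1$ and $l\ge0$, be independent and uniformly distributed on the unit ball of $U$. Define

$$\theta:=\sum_{j\ge1}\sum_{l\ge0}a^j2^{-l}e^{-AjT_b}\omega_{j,l}.$$

Since $a\le2$, we have $|\theta|\le2/3$. The history is $e^{At}\theta$, so $x(t)$ is the sum of $e^{At}\theta$ and the response to $v$.

For integers $\nu\ge k\ge0$, let

$$Z(k,\nu):=\{(j,l):\ j>k,\ j+l>\nu\}.$$

These sets shrink as $k$ or $\nu$ increases. Put $\psi:=c'x$. Let $\psi^{k,\nu}$ be obtained from $\psi$ by deleting from $c'e^{At}\theta$ the terms indexed by $Z(k,\nu)$. On $[kT_b-1,(k+1)T_b]$ we have, for some $C_2=C_2(A,c)>0$,

$$|\psi-\psi^{k,\nu}|\le C_2a^k\sum_{j>k}4^{k-j}2^{j-\nu}=C_2a^k2^{k-\nu}=:\beta(k,\nu).\tag{A.7}$$

*Step 2: the measurements.* Fix a controller and set $\nu_{-1}:=-1$. Suppose that the samples in the blocks before $k$ have been defined. Since $m\ge1$, they determine $\psi$ up to time $(k+1)T_b$. Let $\nu_k$ be the least integer $\nu\ge\max(k,\nu_{k-1})$ such that

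$$|\psi^{k,\nu}(q_i)-\psi^{k,\nu}(q_i-\delta)|\ge6\beta(k,\nu)\qquad\text{for all }i\text{ in block }k.\tag{A.8}$$

Step 3 shows, inductively, that $\nu_k$ is finite almost surely. For $i$ in block $k$, let $y_i$ be the mean of the two values in (A.8) for $\nu=\nu_k$, rounded down to a multiple of $\beta(k,\nu_k)$.

By (A.7) and (A.8), $\psi(q_i)$ and $\psi(q_i-\delta)$ lie on opposite sides of $y_i$, at distance at least $\beta(k,\nu_k)$. Thus $y_i$ is a value of $\psi$ on $I_i$, and the construction produces a closed-loop solution. Equal intervals receive equal values. Each $y_i$ has only countably many possible values, so all the random variables involved are measurable for every controller.

We need the following property.

(P) *The event $\{\nu_k=\nu\}$, and on this event all samples in blocks $0,\dots,k$, are determined by the digits outside $Z(k,\nu)$.*

We prove (P) by induction on $k$. For $k-1\le\bar\nu\le\nu$ we have $Z(k,\nu)\subseteq Z(k-1,\bar\nu)$. The digits outside $Z(k,\nu)$ therefore determine whether $\nu_{k-1}\le\nu$. In that case they also determine $\nu_{k-1}$, all earlier samples, and hence the input on $[0,(k+1)T_b)$. For $k=0$ these assertions are trivial. The same digits then determine $\psi^{k,\bar\nu}$ up to time $(k+1)T_b$, for $k\le\bar\nu\le\nu$. This suffices to decide whether $\nu_k=\nu$ and to compute the new samples, which proves (P).

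*Step 3: a moment bound.* Put

$$W_k:=2^{(\nu_k-k)/2},\qquad Y_k:=a^{-k}\min_{i\text{ in block }k}|\psi(q_i)-\psi(q_i-\delta)|,$$

with $Y_k=\infty$ for an empty block. By (A.7), condition (A.8) holds whenever $a^kY_k\ge8\beta(k,\nu)$. Therefore

$$W_k\le1+2^{-1/2}W_{k-1}+4\sqrt{C_2}\,Y_k^{-1/2}.\tag{A.9}$$

Let $k\ge m$ and consider the event $\{\nu_{k-m}=\nu\}$. The index

$$(j,l):=(k-m+1,\ \nu-k+m)$$

belongs to $Z(k-m,\nu)$, and $2^l=W_{k-m}^2$ on this event. Fix all digits except $\omega_{j,l}$. By (P), neither the event nor, on it, the input on $[0,(k+1)T_b)$ depends on $\omega_{j,l}$.

Each increment $a^{-k}(\psi(q_i)-\psi(q_i-\delta))$ in block $k$ is thus an affine function of $\omega_{j,l}$. We have $a^{j-k}\ge1/2$ and $|q_i-jT_b-D|\le2T_b$. By (A.6), the linear part of this function has norm at least $2^{-l}\Delta|e^{AD}|/C$.

If an affine function of a uniform point of the unit ball has linear part of norm $g$, then its modulus is at most $s$ with probability at most $Cs/g$. Summing over the distinct intervals of the block gives

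$$\mathbb P(Y_k\le s\mid\nu_{k-m})\le C\alpha W_{k-m}^2\,s,\qquad\alpha:=\frac1{\Delta(\Delta+T)|e^{AD}|}\le\frac1K.$$

If $Y\ge0$ and $\mathbb P(Y\le s)\le\lambda s$ for all $s>0$, then $\mathbb EY^{-1/2}\le2\sqrt\lambda$. Hence $\mathbb EY_k^{-1/2}\le C\sqrt\alpha\,\mathbb EW_{k-m}$. For large $K$, (A.9) yields

$$\mathbb EW_k\le1+2^{-1/2}\,\mathbb EW_{k-1}+\tfrac18\,\mathbb EW_{k-m},\qquad k\ge m.\tag{A.10}$$

For $k<m$, the input on $[0,(k+1)T_b)$ depends on no sample. The same argument with the digit $\omega_{1,0}$ then bounds $\mathbb EY_k^{-1/2}$ independently of the controller. Since $2^{-1/2}+1/8<1$, we conclude that

$$\sup_k\mathbb EW_k\le K_0<\infty,\tag{A.11}$$

where $K_0$ does not depend on the controller.

*Step 4: growth of the state.* Let $k\ge m$. Under the conditioning of Step 3, $a^{-k}x(kT_b)$ is affine in $\omega_{j,l}$. Its linear part is $a^{j-k}2^{-l}e^{A_u(m-1)T_b}$, which has norm at least $2^{-l-1}$. Consequently,

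$$\mathbb P\left(|x(kT_b)|\le sa^k\right)\le\mathbb E\min(1,CsW_{k-m}^2)\le CK_0\sqrt s.$$

Choose $s_0>0$ so that the right side is at most $1/4$ for $s=s_0$. Each event $\{|x(kT_b)|>s_0a^k\}$ then has probability at least $3/4$. With probability at least $3/4$, infinitely many of these events occur. Since $a^k\ge2^{kT_b/D}$, this proves (i).

For (ii), choose $k\ge m$ with $s_0a^k\ge M$, and put $t^*:=kT_b$. By (A.11) and Markov's inequality, $\max_{0\le p\le k}W_p\le4(k+1)K_0$ with probability at least $3/4$. Some realization therefore satisfies both this bound and $|x(t^*)|\ge M$. For this realization and all $p\le k$,

$$\beta(p,\nu_p)=C_2a^pW_p^{-2}\ge C_2\left(4(k+1)K_0\right)^{-2}=:\beta^*.$$

All samples with $t_i\le t^*$ lie in blocks $0,\dots,k$, so (ii) follows from Step 2. ◁

**Proof of Theorem 4.2:** In this proof, block $k$ consists of the samples with $t_i\in[kT_b,(k+1)T_b)$. Every block is finite and non-empty. Put $\delta:=\delta_0\Delta$ and

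$$\bar y_i:=\tfrac12c'\left(x(t_i)+x(t_i-\delta)\right),\qquad z_i:=\tfrac12c'\left(x(t_i)-x(t_i-\delta)\right).$$

Fix a linear controller. Start from the history $e^{At}\theta$ with $\theta\in U$, and feed the controller with $y_i=\bar y_i+\zeta_i$, where the $\zeta_i$ are arbitrary real numbers. Each $z_i$ in block $k$ is then a linear function of $\theta$ and of the $\zeta_j$ in blocks $0,\dots,k-m$.

Call $(\theta,\zeta)$ *admissible* if $|\theta|\le1$ and $|\zeta_i|\le|z_i|$ for all $i$. By the intermediate value theorem, every admissible pair is realized by delay errors in $[0,\Delta]$. For a probability vector $w$ on block $k$, define

$$\Sigma(w):=\sup_{\text{admissible}}\sum_iw_i|z_i|,\qquad R_k:=\inf_w\Sigma(w).$$

These numbers are finite. It suffices to show that $R_k\to\infty$.

For any linear functionals $\lambda_i$ on $U$, some vector $e$ of an orthonormal basis of $U$ satisfies

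$$\sum_iw_i|\lambda_i(e)|\ge\frac1n\sum_iw_i|\lambda_i|.\tag{A.12}$$

For $k<m$ the input vanishes on $[0,(k+1)T_b)$. Taking $\zeta=0$, we see from (A.6) and (A.12) that $R_k>0$.

Now let $k\ge m$, and fix $w$. For a unit vector $e\in U$, put $\theta^*:=e^{-A(k-m)T_b}e$. Choose $\zeta^*$ so that $y_j=0$ in blocks $0,\dots,k-m$. This pair need not be admissible. For it, $v=0$ on $[0,(k+1)T_b)$, and

$$|\theta^*|\le8^{-(k-m)},\qquad|\zeta_j^*|\le C\,8^{-(k-m-p)}\quad\text{for }j\text{ in block }p\le k-m.$$

By (A.6) and (A.12), $e$ can be chosen so that the resulting values $z_i^*$ satisfy $\sum_iw_i|z_i^*|\ge\Delta|e^{AD}|/C$.

Consider the linear functional

$$\mathcal L(\theta,\zeta):=\sum_iw_i\,\mathrm{sgn}(z_i^*)\,z_i=\lambda(\theta)+\sum_jg_j\zeta_j,$$

where $j$ ranges over blocks $0,\dots,k-m$. On admissible pairs, $|\mathcal L|\le\Sigma(w)$. Taking $\zeta=0$ gives $|\lambda|\le\Sigma(w)$.

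Next, take any admissible pair and any $p\le k-m$. Replace $\zeta_j$ by $\pm\mathrm{sgn}(g_j)|z_j|$ in block $p$, and by zero in later blocks. This does not change the $z_j$ in blocks $0,\dots,p$, so both new pairs are admissible. Subtracting their values of $\mathcal L$ gives $\sum_{j\text{ in block }p}|g_j||z_j|\le\Sigma(w)$. By the definition of $R_p$,

$$R_p\sum_{j\text{ in block }p}|g_j|\le\Sigma(w).$$

We evaluate $\mathcal L$ at $(\theta^*,\zeta^*)$, use these bounds, and take the infimum over $w$. By induction on $k$, this shows that $R_k>0$ and that, for some $C_3=C_3(A,c)$,

$$\frac1{R_k}\le\frac{C_3}{\Delta|e^{AD}|}\Big(8^{-(k-m)}+\sum_{p=0}^{k-m}\frac{8^{-(k-m-p)}}{R_p}\Big).\tag{A.13}$$

Choose $M\ge1$ with $1/R_p\le Ma^{-p}$ for $p<m$. If this bound holds for all $p<k$, then the bracket in (A.13) is at most $\frac73Ma^{-(k-m)}<5Ma^{-k}$. For $K_3\ge5C_3$, induction therefore gives $R_k\ge a^k/M$ for all $k$. Hence $R_k\to\infty$, which contradicts (3.2). ◁
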